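# On a Short Proof of Naniewicz's Theorem for a Nonconvex Nonsmooth Global Optimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naniewicz proved that certain nonconvex, non-locally Lipschitz functionals on a reflexive space of vector-valued functions have a global minimizer which also solves a hemivariational inequality with an integrable multiplier. His assumptions are a compact imbedding into $L^p$, a principal part with bounded, coercive, pseudo-monotone derivative, two unilateral growth conditions and a truncation hypothesis. We give a short proof under the same assumptions. The multiplier is obtained at an arbitrary minimizer by one Hahn–Banach extension, without Galerkin approximation or weak compactness in $L^1$.

**Key words:** Global optimization, hemivariational inequality, unilateral growth, Hahn–Banach theorem

## 1 Introduction

The aim of this note is to simplify the proof of the main result of Naniewicz [10, Theorem 3.5]. For a locally Lipschitz functional, the condition $0\in\partial I(u)$ at a minimizer can be turned into a hemivariational inequality by Clarke's calculus [4]. The functionals of [10] are subject only to one-sided growth conditions and may be infinite at points arbitrarily near a minimizer, so that calculus does not apply directly.

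We first recall the setting. Let $\Omega\subset\mathbb R^m$ be a bounded domain, and write $L^q=L^q(\Omega;\mathbb R^N)$, $N\ge1$. Let $V$ be a reflexive Banach space compactly imbedded in $L^p$, $p>1$, with norm $\|\cdot\|$ and dual $V^*$. Put $W=V\cap L^\infty$.

Let $\Phi:V\to\mathbb R$ be smooth (Gâteaux differentiability is enough). Its derivative $\Phi':V\to V^*$ is assumed to be bounded on bounded sets, pseudo-monotone, and coercive in the sense that $\langle\Phi'(v),v\rangle\ge a(\|v\|)\|v\|$ with $a(r)\to+\infty$ as $r\to\infty$. From pseudo-monotonicity we need only the implication

$$
w_n\rightharpoonup w,\quad \limsup_n\,\langle\Phi'(w_n),w_n-w\rangle\le0\quad\Longrightarrow\quad\langle\Phi'(w_n),w_n-w\rangle\to0. \tag{1.1}
$$

Let $j:\mathbb R^N\to\mathbb R$ be locally Lipschitz, with Clarke derivative and generalized gradient

$$
j^0(\xi;z)=\limsup_{\xi'\to\xi,\ t\downarrow0}\frac{j(\xi'+tz)-j(\xi')}{t},\qquad
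\partial j(\xi)=\{\zeta:\ \zeta\cdot z\le j^0(\xi;z)\ \ \forall z\in\mathbb R^N\}.
$$

The growth conditions are

$$
j^0(\xi;-\xi)\le\beta(1+|\xi|)\qquad\forall\xi\in\mathbb R^N, \tag{H1}
$$

$$
j^0(\xi;\eta-\xi)\le\alpha(r)(1+|\xi|^\sigma)\qquad\forall\xi,\eta\in\mathbb R^N,\ |\eta|\le r,\ r>0, \tag{H2}
$$

where $\beta\ge0$, $1\le\sigma<p$, and $\alpha:\mathbb R^+\to\mathbb R^+$ is nondecreasing. Given $g\in V^*$, set

$$
I(v)=\Phi(v)+J(v)-\langle g,v\rangle,\qquad J(v)=\int_\Omega j(v)\,d\Omega,
$$

with $J(v)=+\infty$ when $j(v)\notin L^1(\Omega)$. Two problems are attached to $I$.

**Problem (P).** Find $u\in V$ with $I(u)=\inf_V I$.

**Problem (Q).** Find $u\in V$ and $\chi\in L^1$ such that

$$
\langle\Phi'(u)-g,v-u\rangle+\int_\Omega\chi\cdot(v-u)\,d\Omega=0\qquad\forall v\in W, \tag{1.2}
$$

$$
\chi\in\partial j(u)\ \text{ a.e.},\qquad\chi\cdot u\in L^1(\Omega),\qquad j(u)\in L^1(\Omega). \tag{1.3}
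$$

The last assumption is modelled on Hedberg's approximation theorem [7].

**Truncation Hypothesis (H3).** For every $u\in V$ there are $\varepsilon_k\in L^\infty(\Omega)$ and $\kappa_k\in L^\infty$, with $0\le\varepsilon_k\le1$ and $\|\kappa_k\|_{L^\infty}\le C$, such that the functions $u_k=(1-\varepsilon_k)u+\varepsilon_k\kappa_k$ belong to $W$ and converge to $u$ in $V$.

Naniewicz's theorem says that under (H1)–(H3) some solution of (P) solves (Q). He constructs $u$ and $\chi$ together, as a limit of solutions of finite-dimensional problems. We fix a minimizer $u$ first. Its first variation says that $g-\Phi'(u)$ lies, on $W$, below a convex function that is finite on all of $L^\infty$. Any linear extension to $L^\infty$ that stays below this function turns out to be the multiplier.

## 2 Preliminaries and the Global Optimization Problem

This section solves (P) by the direct method. Its results are in [10], and we include short proofs to keep the note self-contained.

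We use two basic facts about $j^0$ [4, Proposition 2.1.1 and Theorem 2.3.7].

* The function $j^0$ is upper semicontinuous, hence Borel. For each $\xi$, the function $j^0(\xi;\cdot)$ is sublinear, and it is $L$-Lipschitz if $j$ is $L$-Lipschitz near $\xi$.
* (Lebourg's mean value theorem.) For any $\xi,\xi'$ there is $\zeta$ on the segment joining them with $j(\xi')-j(\xi)\le j^0(\zeta;\xi'-\xi)$.

**Lemma 2.1.** *(i) Under (H1) there is $c_0\ge0$ such that $j(\xi)\ge-c_0(1+|\xi|)$ for all $\xi$.*

*(ii) Under (H2), for all $\xi$, all $|\eta|\le r$ and all $0<t\le\frac12$,*

$$
\frac{j(\xi+t(\eta-\xi))-j(\xi)}{t}\le2\alpha(r)\bigl(1+(|\xi|+r)^\sigma\bigr).
$$

*Proof.* (i) The function $j$ is bounded on the closed unit ball. If $\xi=\rho e$ with $|e|=1$ and $\rho>1$, then for some $s\in[1,\rho]$,

$$
j(e)-j(\xi)\le\frac{\rho-1}{s}\,j^0(se;-se)\le2\beta|\xi|.
$$

(ii) For some $\zeta=\xi+s(\eta-\xi)$ with $0\le s\le t$, the quotient is at most $j^0(\zeta;\eta-\xi)=(1-s)^{-1}j^0(\zeta;\eta-\zeta)$. Apply (H2), noting that $|\zeta|\le|\xi|+r$. ∎

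**Theorem 2.2.** *Under (H1), problem (P) has a solution, and every solution satisfies $j(u)\in L^1(\Omega)$.*

*Proof.* Given $M>0$, choose $R>0$ with $a\ge M$ on $[R,\infty)$, and let $K$ bound $\|\Phi'\|_{V^*}$ on the ball of radius $R$. Integrating $\Phi'$ along the ray from $0$ to $v$ gives

$$
\Phi(v)\ge\Phi(0)+M\|v\|-(M+K)R.
$$

By Lemma 2.1(i), $J(v)-\langle g,v\rangle\ge-c_1(1+\|v\|)$ for some constant $c_1\ge0$. Taking $M=c_1+1$ shows that $I$ is coercive and bounded below. Also $I(0)<\infty$. Hence there is a minimizing sequence $u_n$ converging to some $u$ weakly in $V$, strongly in $L^p$, and a.e.

Fatou's lemma applied to $j(u_n)+c_0(1+|u_n|)\ge0$ gives $J(u)\le\liminf J(u_n)$. For $\Phi$ we use the standard argument (cf. [3]). Write

$$
\Phi(u_n)-\Phi(u)=\int_0^1\langle\Phi'(u+t(u_n-u)),u_n-u\rangle\,dt.
$$

The integrands are uniformly bounded. For each $t\in(0,1]$ their lower limit is nonnegative, since otherwise a subsequence of $w_n=u+t(u_n-u)$ would violate (1.1). Fatou's lemma gives $\Phi(u)\le\liminf\Phi(u_n)$. Thus $u$ solves (P). Finally, any solution has $I(u)\le I(0)<\infty$, so $j(u)\in L^1(\Omega)$. ∎

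## 3 Variational Properties of Minimizers

For $u\in V$ put $h=1+|u|^\sigma\in L^1(\Omega)$. By (H2),

$$
j^0(u;w-u)\le\alpha(r)\,h\qquad\text{whenever }|w|\le r. \tag{3.1}
$$

So for $w\in L^\infty$ the integral of $j^0(u;w-u)$ is well defined in $[-\infty,+\infty)$. We begin with the first variation, as in [10, Proposition 3.1].

**Proposition 3.1.** *Assume (H1) and (H2). Let $u$ be a local minimizer of $I$ with $I(u)<\infty$, and put $f=g-\Phi'(u)$. Then*

$$
\langle f,v-u\rangle\le\int_\Omega j^0(u;v-u)\,d\Omega\qquad\forall v\in W. \tag{3.2}
$$

*Proof.* Let $q_t=t^{-1}[j(u+t(v-u))-j(u)]$ for $0<t\le\frac12$. By Lemma 2.1, the functions $q_t$ are integrable and have a common integrable upper bound. For small $t$, minimality gives

$$
\langle g,v-u\rangle-\frac{\Phi(u+t(v-u))-\Phi(u)}{t}\le\int_\Omega q_t\,d\Omega.
$$

Since $\limsup_{t\downarrow0}q_t\le j^0(u;v-u)$ pointwise, Fatou's lemma along $t=1/n$ yields (3.2). ∎

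The next lemma produces all the required properties of the multiplier from one inequality.

**Lemma 3.2.** *Assume (H2). Let $u\in V$ and $c\in\mathbb R$, and let $\ell:L^\infty\to\mathbb R$ be linear with*

$$
\ell(w)\le c+\int_\Omega j^0(u;w-u)\,d\Omega\qquad\forall w\in L^\infty.
$$

*Then $\ell(w)=\int_\Omega\chi\cdot w\,d\Omega$ for some $\chi\in L^1$. Moreover, $\chi\in\partial j(u)$ a.e. and $\chi\cdot u\in L^1(\Omega)$.*

*Proof.* Let $E\subset\Omega$ be measurable, with indicator function $1_E$. Apply the assumption to $1_Ew$, and bound the integrand outside $E$ by $\alpha(1)h$. With $b=|c|+\alpha(1)\int_\Omega h\,d\Omega$ we get

$$
\ell(1_Ew)\le b+\int_Ej^0(u;w-u)\,d\Omega. \tag{3.3}
$$

We make three choices of $w$ in (3.3).

(a) Let $\|w\|_{L^\infty}\le1$ and $r>0$. Inserting $\pm rw$ and using (3.1) gives

$$
|\ell(1_Ew)|\le\frac br+\frac{\alpha(r)}{r}\int_Eh\,d\Omega. \tag{3.4}
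$$

The case $E=\Omega$ shows that $\ell$ is bounded. Taking first $r$ large and then $E$ small shows that $\ell(1_Ew)\to0$ as $\operatorname{mes}E\to0$. Since $\Omega$ has finite measure, the finitely additive set functions $E\mapsto\ell(1_Ee_i)$, where $e_1,\dots,e_N$ is the standard basis, are countably additive and absolutely continuous. Their Radon–Nikodym densities form a function $\chi\in L^1$. It represents $\ell$ on simple functions, and hence on $L^\infty$ by density.

(b) Let $z\in\mathbb R^N$ and $E\subset\Omega_n:=\{|u|\le n\}$. Inserting $w=rz$ and dividing by $r$ gives

$$
\int_E\chi\cdot z\,d\Omega\le\frac br+\int_Ej^0(u;z-u/r)\,d\Omega.
$$

As $r\to\infty$, the last integrand tends to $j^0(u;z)$ uniformly on $\Omega_n$, because $j$ is Lipschitz on the ball of radius $n+1$. Since $E$ and $n$ are arbitrary, $\chi\cdot z\le j^0(u;z)$ a.e. Outside a single null set this holds for all $z\in\mathbb Q^N$, and then for all $z$ by continuity. Thus $\chi\in\partial j(u)$ a.e.

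(c) Taking $E=\Omega_n$ and $w=1_{\Omega_n}u$ gives $\int_{\Omega_n}\chi\cdot u\,d\Omega\le b$ for every $n$. By (b) and (3.1), $\chi\cdot u\ge-j^0(u;-u)\ge-\alpha(1)h$. Monotone convergence, applied to $1_{\Omega_n}(\chi\cdot u+\alpha(1)h)$, gives $\chi\cdot u\in L^1(\Omega)$. ∎

We use the Hahn–Banach theorem in its convex form [12, Theorem III.5]: if $F$ is a real-valued convex function on a real vector space, then every linear functional that is defined on a subspace and is at most $F$ there has a linear extension $\ell\le F$ to the whole space.

**Theorem 3.3.** *In the setting of Section 1, assume (H1)–(H3). Then $I$ has a global minimizer on $V$. For every global minimizer $u$, and more generally for every local minimizer $u$ with $I(u)<\infty$, there is $\chi\in L^1$ such that (1.2) and (1.3) hold. In particular, (P) and (Q) have a common solution.*

*Proof.* Theorem 2.2 gives a global minimizer, with finite energy. Let $u$ be any local minimizer with $I(u)<\infty$. Then $j(u)\in L^1(\Omega)$. Put $f=g-\Phi'(u)$.

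*Step 1.* For $w\in L^\infty$ define

$$
F(w)=\langle f,u\rangle+\int_\Omega j^0(u;w-u)\,d\Omega.
$$

By (3.1), $F<+\infty$, and by (3.2), $\langle f,v\rangle\le F(v)$ for $v\in W$. Sublinearity of $j^0(u;\cdot)$ gives $F(w)+F(-w)\ge2F(0)\ge0$, so $F$ is real-valued. It also shows that $F$ is convex.

By the Hahn–Banach theorem, $f|_W$ has a linear extension $\ell\le F$ to $L^\infty$. Lemma 3.2 now provides $\chi\in L^1$ satisfying (1.3) and

$$
\langle f,v\rangle=\int_\Omega\chi\cdot v\,d\Omega\qquad\forall v\in W. \tag{3.5}
$$

*Step 2.* Take $u_k\in W$ from (H3), passing to a subsequence so that $u_k\to u$ a.e. Since $|\chi\cdot u_k|\le|\chi\cdot u|+C|\chi|$, dominated convergence in (3.5) with $v=u_k$ gives

$$
\langle f,u\rangle=\int_\Omega\chi\cdot u\,d\Omega.
$$

Subtracting this from (3.5) yields (1.2). ∎

## 4 Final Remarks and Comments

**Comparison with the original proof.** The proof in [10] uses:

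* a Galerkin scheme over all finite-dimensional subspaces of $W$, with Clarke's subdifferential formula for integral functionals;
* the Dunford–Pettis theorem and a finite intersection argument in weak topologies;
* Egorov's theorem, to identify the limit multiplier;
* a semicontinuity estimate for $\int_\Omega\chi_n\cdot u_n\,d\Omega$, followed by a second use of pseudo-monotonicity;
* a proof that $\inf_WI=\inf_VI$.

None of these is needed above, because neither the minimizer nor the multiplier is approximated by solutions of auxiliary problems. Galerkin approximation is also the method of the later work of Motreanu and Naniewicz [9] on unilateral growth.

**The role of the hypotheses.** Reflexivity, compactness of the imbedding, coercivity and pseudo-monotonicity enter only in Theorem 2.2. The proof also works for $\sigma=p$. Hypothesis (H3) is used once, in Step 2, and only at the point $u$.

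Without (H3), Step 1 still gives (1.3) and (3.5). Inserting $w=1_{\Omega_n}u$ in $\ell\le F$ then gives

$$
\int_{\Omega_n}\chi\cdot u\,d\Omega\le\langle f,u\rangle+\alpha(1)\int_{\Omega\setminus\Omega_n}h\,d\Omega.
$$

Letting $n\to\infty$ shows that (1.2) holds with "$\ge$" in place of "$=$". So truncation is needed only for the opposite inequality.

**Sources of the ideas.** Variations directed towards bounded functions come from [10]. Estimate (3.4) is the counterpart, for a single functional, of the equi-integrability estimate in [10, Lemma 3.4]. Step 2 is the argument of Brézis and Browder [2], in the form used in [10].

Rockafellar's duality theory [13] shows that a linear functional dominated by an everywhere finite convex integral functional on $L^\infty$ has no singular part. Part (a) of Lemma 3.2 is an elementary instance of this principle, proved directly. Obtaining a selection of a subdifferential from the Hahn–Banach theorem and a representation theorem is also a known device; see Bonfanti and Cellina [1] for Lagrangians convex in the gradient. Euler equations without upper growth conditions are studied in other settings in [5, 6, 8].

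Naniewicz returned to necessary optimality conditions for such functionals in [11]. I have not been able to consult that paper, and I claim no priority for the statement about all local minimizers. The contribution of this note is the short passage from (3.2) to (Q).
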